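# Random Sparsifiers Are Accurate at Every Node, with an Application to Undirected PageRank

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo simulation is the usual way to estimate PageRank and other random walk quantities in a distributed network. It gives a guarantee at every node, but its cost grows with the length of the walks. Spectral sparsification avoids this cost, but its standard guarantee holds only in the energy norm.

We show that sampling edges by effective resistance has both advantages. Take a connected undirected graph with weights in a polynomial range, and fix two disjoint node sets. With high probability, a sample of $O(n\log^2 n/\delta^2)$ edges, drawn without knowledge of the sets, preserves to within $\delta$ the probability of reaching one set before the other, from every starting node. This follows from a Chernoff-type bound for Laplacian systems with a fixed nonnegative right-hand side.

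We give two applications to simple unweighted undirected graphs. First, the endpoint of a walk of any polynomial length can be sampled to any constant total variation error in one streaming pass with $\tilde O(n)$ bits. Second, for an inverse-polynomial or larger reset probability $\epsilon\le 1/2$ and $2\le p\le\log n$, all PageRanks can be computed to constant relative error in $p$ passes with $\tilde O(n\epsilon^{-1/(p-1)})$ bits. The same bounds hold for rounds and bits per machine in the coordinator model. In both models the PageRank tradeoff is optimal up to polylogarithmic factors when $\epsilon\ge n^{-1/2}$ and $\epsilon^{-1/(p-1)}$ exceeds an absolute constant.

**Keywords:** PageRank, Distributed Algorithm, Random Walk, Sparsification, Streaming

## 1 Introduction

PageRank measures the importance of a node by how often it is visited by a random walk that resets with probability $\epsilon$ at each step. Das Sarma, Molla, Pandurangan and Upfal [1] asked how quickly a network with limited bandwidth can approximate the PageRank of *every* node to small relative error. They simulate the walks in $O(\log n/\epsilon)$ rounds, and in $O(\sqrt{\log n}/\epsilon)$ rounds on undirected graphs by stitching short walks together. Their accuracy comes from a Chernoff bound at each node. Their cost comes from having to generate walks of length about $1/\epsilon$.

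On an undirected graph one could instead send a sparsifier to one place and solve a linear system there. The size of a sparsifier does not depend on $\epsilon$. However, spectral approximation says little about an individual coordinate of the solution, as the example in Section 2.3 shows. The standard remedy is to iterate until the error is polynomially small, which takes $O(\log n/\log\log n)$ iterations with a sparsifier of size $\tilde O(n)$.

This paper shows that a *random* sparsifier obeys a Chernoff bound of its own. Up to logarithmic factors, $kn$ sampled edges are as accurate as $k$ independent walks from every node, however long the walks are.

**Our Contributions.** The algorithmic results are for simple unweighted undirected graphs. A *phase* is one pass over a stream or one exchange with a coordinator (cf. Section 2.1).

- We prove a concentration bound for effective-resistance sampling (cf. Theorem 3.3). Let $M$ be a grounded Laplacian such that $M$ and $M^{-1}$ have polynomially bounded entries. Let $z=M^{-1}\beta$ for a fixed $\beta\ge0$, and let $\tilde z$ be the solution on the sample. For a polynomially bounded oversampling factor $k\ge C\log^2n/\gamma^2$, with high probability every node $v$ satisfies
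$$|\tilde z_v-z_v|\le\gamma z_v+\frac{C\log^2 n}{\gamma k}\|z\|_\infty .$$
In particular, the probabilities of hitting fixed sets are preserved (cf. Corollary 3.4).

- One phase with $n\cdot\mathrm{poly}(\log n/\delta)$ bits suffices to sample the endpoint of an $\ell$-step walk to total variation error $\delta$, for any $\ell\le\mathrm{poly}(n)$ (cf. Theorem 3.7).

- For $2\le p\le\log n$ and $1/\mathrm{poly}(n)\le\epsilon\le1/2$, we compute all PageRanks to relative error $\delta$ in $p$ phases with $\tilde O(n\epsilon^{-1/(p-1)}/\delta^2)$ bits (cf. Theorem 4.3). In the model of [1], given a known leader and shared randomness, this means $O(1+\log(1/\epsilon)/\log\log n)$ rounds with polylogarithmic bandwidth for constant $\delta$.

- For streams and for edges partitioned among machines, we prove a matching lower bound when $\epsilon\ge n^{-1/2}$ and $\epsilon^{-1/(p-1)}$ exceeds an absolute constant (cf. Theorem 5.3).

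## 2 Background and Related Work

### 2.1 Computing Models

The input is a simple undirected graph $G=(V,E)$ with $n$ nodes, $m$ edges and no isolated node. We use three models. Each has a notion of a *phase of cost $S$*.

- **Network.** As in [1], each node knows the IDs of its neighbors and may contact any node whose ID it knows. We additionally assume shared random bits and a leader known to all. A phase has three rounds. Each node sends $S/n$ bits to the leader, receives an $O(\log n)$-bit reply, and forwards the reply to its neighbors.
- **Machines.** The edges are partitioned arbitrarily among machines. In a phase, each machine sends $S$ bits to a coordinator and receives $S$ bits in reply. The coordinator produces the output.
- **Stream.** A phase is one pass over the edges, in arbitrary order, with $S$ bits of memory. The output is produced after the last pass.

We call the party that holds the collected data the *coordinator* in all three models. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$ for any chosen constant $c$, with $n$ large. An object is *fixed* if it is independent of the sampling coins. The notation $\tilde O$ hides factors $\mathrm{polylog}\,n$. Throughout, $1/n\le\delta\le1/2$ and $n^{-O(1)}\le\epsilon\le1/2$.

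### 2.2 PageRank

Let $A$ be the adjacency matrix and $D$ the diagonal matrix of degrees $d_v$. Put $L=D-A$, $P=D^{-1}A$ and $q=1-\epsilon$. A *PageRank walk* stops with probability $\epsilon$ before each step. With
$$M=D-qA=\epsilon D+qL,$$
the walk from $v$ ends at $u$ with probability $K(v,u)$, where $K=\epsilon M^{-1}D$. The PageRank of $u$ is $\pi_u=\frac1n\sum_vK(v,u)$.

Put $x=\epsilon M^{-1}\mathbf 1$ and $y=n\pi$. Since $M$ is symmetric and $K\mathbf 1=\mathbf 1$,
$$y_v=d_vx_v=\epsilon+q\sum_{u\sim v}x_u,\qquad 0<x_v\le1. \tag{1}$$
As in [1], a *$\delta$-approximation* is a vector $\hat\pi$ with $|\hat\pi_v-\pi_v|\le\delta\pi_v$ for all $v$.

For undirected graphs and constant $\epsilon$, Luo [2] improved the bound of [1] to $O(\log\log n)$ rounds in the congested clique. Łącki, Mitrović, Onak and Sankowski [3] obtained $O(\log\log n+\log(1/\epsilon))$ rounds with $\tilde O(m/\epsilon^2)$ total space. Their machines have sublinear memory and so are weaker than ours. They also treat directed graphs, which we do not.

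The study of walks and PageRank on streams began with [4]. Jin [5] showed that producing an entire undirected walk of length $\ell\le n^2$ in one pass takes $\tilde\Theta(n\sqrt\ell)$ space. Chen et al. [6] studied directed walks in two passes and asked whether the endpoint alone is cheaper. Theorem 3.7 shows that on undirected graphs it is, even in one pass.

### 2.3 Sparsification

A *grounded Laplacian* (an SDDM matrix) is an invertible matrix
$$M=\mathrm{diag}(\kappa)+\sum_fw_f\chi_f\chi_f^T,\qquad \kappa\ge0,\quad w_f>0,$$
where $\chi_f=e_a-e_b$ for the edge $f=\{a,b\}$. We write
$$R_f=\chi_f^TM^{-1}\chi_f,\quad r_a=(M^{-1})_{aa},\quad \nabla_fz=z_a-z_b,\quad \bar z_f=z_a+z_b .$$

Such a matrix is positive definite, its inverse is nonnegative, and its principal submatrices are again grounded Laplacians. This gives the *maximum principle*: if $u_a=0$ and $Mu\ge0$ outside $a$, then $u\ge0$. Taking $u=r_a\mathbf 1-M^{-1}e_a$ and using symmetry,
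$$(M^{-1})_{ab}\le\min(r_a,r_b). \tag{2}$$

A *$k$-sample* $\tilde M$ of $M$ keeps each edge independently with a fixed probability $p_f\ge\min(1,kw_fR_f)$. A kept edge gets weight $w_f/p_f$, and $\kappa$ is unchanged. This is the sampling of Spielman and Srivastava [7], in its independent form. Solving on such a sample is known to be accurate in the energy norm [8].

Our theorem cannot be deduced from spectral approximation alone. Join $v$ to $a$ and $b$ by unit edges, and let $\kappa_a=\kappa_b=W$, $\kappa_v=0$ and $\beta=We_a$. Then $(M^{-1}\beta)_v=1/2$. Changing the two edge weights to $2$ and $0$ changes the quadratic form by a factor of only $1\pm2/\sqrt W$, yet the solution at $v$ becomes $1$.

Several ideas below have earlier sources. Martingale analyses of sparsification appear in [9, 10]. Our entropy estimates follow the method of [11], and Lemma 3.1(c) is in the spirit of the localization of electrical flows [12]. Section 4 uses the threshold decay framework of Ghadiri, Nguyen and Yang (see [13]), which was developed for sequential solvers and calls a high-accuracy solver at each step.

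We use three published results.

- **Freedman's inequality** [14, Lemma 2.1]. Suppose a continuous-time martingale starts at $0$, has jumps of size at most $J$, and has predictable variation at most $\sigma^2$. Then it ever reaches $a>0$ with probability at most $\exp(-a^2/(2\sigma^2+2aJ))$.
- **Spectral sketches** [15]. W.h.p., a weighted graph with Laplacian $L'$ satisfying $L/2\preceq L'\preceq2L$ can be recovered from a linear sketch of $\mathrm{polylog}\,n$ bits per node. Each node computes its part from its own edges and shared randomness. The sketch can also be maintained on a stream in $\tilde O(n)$ bits.
- **CountSketch** [16]. There is a random $\{0,\pm1\}$ matrix with $O(h\log n)$ rows whose product with a fixed vector $u$ of polynomial dimension determines, w.h.p., every coordinate of $u$ to within $\|u\|_2/\sqrt h$.

## 3 A One-Phase Algorithm for Random Walk Probabilities

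The basic algorithm samples the graph once and solves the system on the sample.

> **Algorithm 1: Sample-and-Solve**
>
> **Input:** A grounded Laplacian $M$, a vector $\beta\ge0$ and a parameter $k$.
>
> 1. The coordinator collects a $k$-sample $\tilde M$ of $M$. This step does not use $\beta$.
> 2. It outputs $\tilde z=\tilde M^{-1}\beta$.

The difficulty is that $\tilde z$ depends nonlinearly on the coins, and a long walk uses the same sampled edge many times. We therefore deform $M$ into $\tilde M$ gradually. At each moment we bound the drift and the variance of the solution by inequalities that hold for *every* grounded Laplacian, and hence for the current one.

### 3.1 Analysis

We start with these deterministic inequalities.

**Lemma 3.1.** *Let $M$ be a grounded Laplacian and let $\alpha,\beta\ge0$. Put $g=M^{-1}\alpha$, $z=M^{-1}\beta$ and $F=\alpha^Tz=\beta^Tg$. Suppose that $g_a\le\nu r_a$ and $z_a\le\theta$ for all $a$, where $\nu,\theta>0$. Then:*

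*(a) $|\nabla_fg|\le\nu R_f$ for every edge $f$.*

*(b) $\sum_fw_f\,\bar g_f(\nabla_fz)^2\le2\theta F$.*

*(c) If $E'$ is a set of edges of total weight $w(E')$ and $\Lambda>w(E')\max_ar_a$, then*
$$\sum_{f\in E'}w_f|\nabla_fg|\,|\nabla_fz|\le4F\ln(1+\Lambda)+\nu\theta .$$

*Proof.* (a) Let $f=\{a,b\}$ and $\phi=M^{-1}\chi_f$. By (2), $\phi_a\ge0\ge\phi_b$, and by definition $\phi_a-\phi_b=R_f$. The vector $(\phi_a/r_a)M^{-1}e_a-\phi$ vanishes at $a$, and its image under $M$ is nonnegative outside $a$. By the maximum principle,
$$\phi\le(\phi_a/r_a)M^{-1}e_a\le\phi_a\mathbf 1. \tag{3}$$
Hence $g_a-g_b=\alpha^T\phi\le\phi_ag_a/r_a\le\nu R_f$. Exchanging $a$ and $b$ gives the other direction.

For (b) and (c), let $\psi$ be smooth, concave and nondecreasing on $[0,\theta]$, with $\psi(0)=0$. Apply it to $z$ coordinatewise. Expanding $Mz=\beta$ gives
$$(M\psi(z))_a=\psi'(z_a)\beta_a+\kappa_a\big[\psi(z_a)-z_a\psi'(z_a)\big]+\sum_{b\sim a}w_{ab}\big[\psi(z_a)+\psi'(z_a)(z_b-z_a)-\psi(z_b)\big].$$
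The first two terms are nonnegative. If $-\psi''\ge\mu_f$ between $z_a$ and $z_b$, the last bracket is at least $\mu_f(\nabla_fz)^2/2$. Multiplying by $g_a$ and summing over $a$,
$$\tfrac12\sum_fw_f\,\bar g_f\,\mu_f(\nabla_fz)^2\le g^TM\psi(z)=\alpha^T\psi(z)\le\psi'(0)F. \tag{4}$$

(b) Take $\psi(s)=2\theta s-s^2$ in (4).

(c) Let $g^*=\nu\max_ar_a$, $\eta=\theta/\Lambda$ and $\eta'=g^*/\Lambda$. Take $\psi'(s)=\ln\frac{\theta+\eta}{s+\eta}$ in (4), and then repeat the argument with $g$ and $z$ exchanged. This shows that each of
$$\sum_fw_f\frac{\bar g_f(\nabla_fz)^2}{\bar z_f+\eta}\qquad\text{and}\qquad\sum_fw_f\frac{\bar z_f(\nabla_fg)^2}{\bar g_f+\eta'}$$
is at most $2F\ln(1+\Lambda)$. If $\bar z_f\ge\eta$ and $\bar g_f\ge\eta'$, then
$$|\nabla_fg|\,|\nabla_fz|\le\frac{\bar g_f(\nabla_fz)^2}{2\bar z_f}+\frac{\bar z_f(\nabla_fg)^2}{2\bar g_f}\le\frac{\bar g_f(\nabla_fz)^2}{\bar z_f+\eta}+\frac{\bar z_f(\nabla_fg)^2}{\bar g_f+\eta'} .$$
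So these edges contribute at most $4F\ln(1+\Lambda)$. Every other edge has $|\nabla_fg|\,|\nabla_fz|\le g^*\theta/\Lambda$, and those in $E'$ contribute at most $\nu\theta$ in total. ∎

**The deformation.** Give each edge an independent uniform $\xi_f\in[0,1]$, and keep it if $\xi_f\le p_f$. Edges with $p_f=1$ have weight $w_f$ at all times. Any other edge *arrives* at time $\xi_f/p_f$ and is *pending* before that. Its weight at time $t\in[0,1]$ is
$$w_f(t)=\begin{cases}w_f/p_f&\text{after arrival,}\\ w_f(1-t)/(1-tp_f)&\text{while pending.}\end{cases}$$
This is the conditional expectation of its final weight. The resulting matrices satisfy $M_0=M$, $M_1=\tilde M$ and $M_t\succeq(1-t)M$. We write $R_f(t)$ and $r_a(t)$ for the quantities in $M_t$.

A pending edge has $w_f(t)\le w_f$. It arrives at rate $\lambda_f=p_f/(1-tp_f)$, and its weight then jumps by
$$\Delta_f=w_f/p_f-w_f(t)\le 1/(kR_f).$$
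Until then its weight decreases at rate
$$\lambda_f\Delta_f=\frac{w_f(1-p_f)}{(1-tp_f)^2}\le\frac{w_f(t)}{1-t}. \tag{5}$$

We follow the process until time $t^*=1-n^{-c_1}$, for a constant $c_1$ chosen below. For fixed real vectors $\alpha,\beta$, put
$$F_t=\alpha^TM_t^{-1}\beta,\qquad\Gamma_f=\nabla_f(M_t^{-1}\alpha)\cdot\nabla_f(M_t^{-1}\beta).$$

**Lemma 3.2.** *Let $\tau\le t^*$ be a stopping time and let $J_1,J_2,J_3$ be fixed numbers. Suppose that at all times $t<\tau$, every pending edge has $R_f(t)\le2R_f$ and $\Delta_f|\Gamma_f|\le J_1$, and that*
$$\sum_{f\text{ pending}}w_f(t)|\Gamma_f|\le J_2,\qquad\sum_{f\text{ pending}}w_f(t)\Delta_f\Gamma_f^2\le J_3 .$$
*Then w.h.p., for all $t\le\tau$,*
$$|F_t-F_0|\le O(\log n)\cdot\big(J_1+J_2/k+\sqrt{J_3}\big).$$

*Proof.* By the Sherman–Morrison formula, the arrival of $f$ changes $F_t$ by $-\Delta_f\Gamma_f/(1+\Delta_fR_f(t))$, evaluated just before the jump. Between arrivals, $dF_t/dt=\sum_f\lambda_f\Delta_f\Gamma_f$, where the sum is over pending edges. So $F_t-F_0$ is a martingale plus the integral of the drift
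$$\sum_f\lambda_f\Delta_f\Gamma_f\,\frac{\Delta_fR_f(t)}{1+\Delta_fR_f(t)} .$$

Before $\tau$ we have $\Delta_fR_f(t)\le2/k$. By (5), the drift is at most $2J_2/(k(1-t))$ in absolute value. The martingale stopped at $\tau$ has jumps of size at most $J_1$, and its predictable variation grows at rate at most $\sum_f\lambda_f\Delta_f^2\Gamma_f^2\le J_3/(1-t)$. Since $\int_0^{t^*}dt/(1-t)=c_1\ln n$, the claim follows from Freedman's inequality. ∎

### 3.2 Correctness of the Approximation

We can now prove the main theorem. It allows a general test vector $\alpha$, which Section 4 needs. For a single coordinate take $\alpha=e_v$, in which case (2) allows $\nu=1$.

**Theorem 3.3.** *For every $c\ge1$ there is a constant $C$ with the following property. Let $M$ be a grounded Laplacian on at most $n$ nodes, with all entries of $M$ and $M^{-1}$ at most $n^c$ in absolute value. Fix $\alpha,\beta\ge0$ and $\nu,\theta>0$ such that $(M^{-1}\alpha)_a\le\nu r_a$ and $(M^{-1}\beta)_a\le\theta$ for all $a$. Let $0<\gamma\le1/2$ and $C\log^2n/\gamma^2\le k\le n^c$. Then with probability at least $1-n^{-c}$, a $k$-sample $\tilde M$ is invertible and*
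$$\big|\alpha^T\tilde M^{-1}\beta-\alpha^TM^{-1}\beta\big|\le\gamma\,\alpha^TM^{-1}\beta+\frac{C\log^2n}{\gamma k}\,\nu\theta .$$

*Proof.* Put $s=\gamma^2k/(C\log^2n)\ge1$. The constants hidden in $O(\cdot)$ do not depend on $C$.

*Step 1: resistances are stable.* For each $\chi\in\{e_a\}\cup\{\chi_f\}$, let $Q_t=\chi^TM_t^{-1}\chi$. Let $\tau_1$ be the first time at which one of these quantities leaves its interval $(Q_0/2,2Q_0)$, or $t^*$ if that is earlier.

Consider the pair $(\chi,\chi)$ before $\tau_1$. Cauchy–Schwarz gives $0\le\Gamma_f\le R_f(t)Q_t$. Also $\sum_fw_f(t)\Gamma_f\le Q_t$, because $Q_t$ is the energy of $M_t^{-1}\chi$. So Lemma 3.2 applies with $J_1=4Q_0/k$, $J_2=2Q_0$ and $J_3=J_1J_2$.

By a union bound, w.h.p. all these quantities satisfy
$$|Q_t-Q_0|=O(Q_0\log n/\sqrt k)\le Q_0/4$$
up to and including time $\tau_1$. Hence none of them leaves its interval by time $t^*$.

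*Step 2: solutions are stable.* We track the bilinear forms of the following pairs together, where $a$ ranges over all nodes.

| pair | scale $H$ | $\nu'$ | $\theta'$ |
|---|---|---|---|
| $(e_a,\beta)$ | $\theta$ | $1$ | $2\theta$ |
| $(\alpha,e_a)$ | $\nu r_a$ | $4\nu$ | $2r_a$ |
| $(\alpha,\beta)$ | $\alpha^TM^{-1}\beta+\nu\theta/s$ | $4\nu$ | $2\theta$ |

Each form starts at a value at most its scale $H$, and each row has $\nu'\theta'\le8sH$. Let $\tau$ be the first time at which some form reaches $2H$, or $\tau_1$ if that is earlier.

Before $\tau$, the first two rows give $(M_t^{-1}\beta)_a\le2\theta$ and $(M_t^{-1}\alpha)_a\le2\nu r_a\le4\nu r_a(t)$. Together with (2), this shows that every pair satisfies the hypotheses of Lemma 3.1 in $M_t$, with the listed parameters $\nu',\theta'$.

Fix a pair, and let $g,z$ be its two solutions in $M_t$. For a pending edge, part (a) gives $\Delta_f|\nabla_fg|\le2\nu'/k$. Since $g,z\ge0$, we also have $|\nabla_fz|\le\theta'$ and $|\nabla_fg|\le\bar g_f$. So Lemma 3.2 applies with
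$$J_1=\frac{2\nu'\theta'}k,\qquad J_2=O(H\log n+\nu'\theta'),\qquad J_3=\frac{8\nu'\theta'H}k .$$
Here $J_3$ comes from part (b). The bound $J_2$ comes from part (c) applied to the pending edges, for which $\Lambda=n^{O(c)}$ suffices.

Therefore, w.h.p., up to and including time $\tau$ every form moves by at most
$$O(\log n)\Big(\frac{sH}k+\frac{H\log n}k+H\sqrt{\frac sk}\Big)=O\Big(\frac{\gamma H}{\sqrt C}\Big)\le\frac{\gamma H}2 .$$
No form reaches $2H$, so $\tau=t^*$. The third row now gives half of the claimed error bound for $M_{t^*}$.

*Step 3: the remaining time.* Edge $f$ arrives in $(t^*,1]$ with probability at most $n^{-c_1}p_f$, and its weight is a martingale. Hence $\mathbb E|w_f(1)-w_f(t^*)|\le2n^{-c_1}w_f$. If $c_1$ is large in terms of $c$, Markov's inequality gives $\|\tilde M-M_{t^*}\|\le n^{-c_1/2}$ w.h.p.

By Step 1 and (2), the entries of $M_{t^*}^{-1}$ are at most $2n^c$. So $\tilde M$ is invertible and $\|\tilde M^{-1}-M_{t^*}^{-1}\|\le n^{O(c)-c_1/2}$. Writing $\alpha=M(M^{-1}\alpha)$ and $\beta=M(M^{-1}\beta)$ shows that $\|\alpha\|\le n^{O(c)}\nu$ and $\|\beta\|\le n^{O(c)}\theta$.

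For large enough $c_1$, the form therefore changes after $t^*$ by at most $\nu\theta n^{-c}\le\gamma\nu\theta/(2s)$. The total error is at most $\gamma\,\alpha^TM^{-1}\beta+\gamma\nu\theta/s$, as claimed. ∎

**Corollary 3.4.** *Let $G$ be a connected undirected graph with weights in $[n^{-c},n^c]$, and fix disjoint nonempty node sets $T_0,T_1$. Keep each edge independently with probability $p_f=\min(1,kw_fR_f^G)$ and give it weight $w_f/p_f$. Here $R_f^G$ is the effective resistance, and $k=C'\log^2n/\delta^2$ for a large constant $C'$. Then w.h.p., for every starting node, the probability that the random walk reaches $T_1$ before $T_0$ changes by at most $\delta$. The expected number of kept edges is less than $kn$.*

*Proof.* Let $W$ be a large power of $n$. Add $W$ to the diagonal of the weighted Laplacian on $T_0\cup T_1$ to obtain $M$, and put $\beta=W\mathbf 1_{T_1}$. Then $R_f\le R_f^G$, the entries of $M^{-1}$ are polynomially bounded, and $z=M^{-1}\beta$ has values in $[0,1]$. Theorem 3.3 with $\gamma=\delta/4$ gives $\|\tilde z-z\|_\infty\le\delta/2$.

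The vector $z$ is harmonic outside $T_0\cup T_1$. On that set it differs from $\mathbf 1_{T_1}$ by at most the maximum weighted degree divided by $W$. So $z$ is everywhere within $\delta/4$ of the hitting probability. The same holds for $\tilde z$ in the sample, whose weighted degrees are polynomially bounded w.h.p. The edge count follows from $\sum_fw_fR_f^G=n-1$. ∎

### 3.3 Communication Complexity

From now on $G$ is simple and unweighted, and $M=D-qA$. For $U\subseteq V$, the principal submatrix $M_U$ is a grounded Laplacian on $G[U]$. Its edge weights are $q$, and $\kappa_a=\epsilon d_a+q\,|\{u\sim a:u\notin U\}|$. The entries of its inverse are at most $1/\epsilon$.

Known techniques [15, 17] produce a $k$-sample in one phase. We include the proof because we need the distribution of the sample, not only its spectral quality.

**Lemma 3.5.** *Let $\log n\le k\le n^{O(1)}$, and suppose that whoever holds an edge knows which of its endpoints lie in $U$. In each model, one phase of cost $\tilde O(nk)$ gives the coordinator a $k$-sample of $M_U$ w.h.p.*

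*Proof.* The vector $\kappa$ is obtained by counting.

*Machines and streams.* List the machine's edges of $G[U]$, or the stream's, as $f_1,f_2,\dots$. Put
$$Z_i=\epsilon I+q\sum_{j\le i}\chi_{f_j}\chi_{f_j}^T,\qquad\rho_i=q\,\chi_{f_i}^TZ_i^{-1}\chi_{f_i}.$$
Since $Z_i\preceq M_U$, we have $\rho_i\ge qR_{f_i}$. Since $\det Z_{i-1}=(1-\rho_i)\det Z_i$, we have $\sum_i\rho_i\le n\ln(1+2n/\epsilon)$.

A machine computes $\rho_i$ directly. A streaming algorithm obtains a constant-factor overestimate from a spectral sketch of the prefix, maintained with independent coins. Keep $f_i$ with probability $k$ times this estimate, rounded up to a power of two and capped at $1$. W.h.p. $\tilde O(nk)$ edges are kept.

*Networks.* From a spectral sketch of $G[U]$, the leader obtains a grounded Laplacian $M'$ with $M_U/2\preceq M'\preceq2M_U$. For each pair $f$ of nodes in $U$, it computes $\phi=M'^{-1}\chi_f$ and $\rho=\chi_f^T\phi$. It sets $p_f$ to the least power of two that is at least $\min(1,2kq\rho)$. It must then decide whether $f$ is an edge with $\xi_f\le p_f$, where the $\xi_f$ are shared coins.

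For each of the $O(\log n)$ possible rates $p'$, let $X_{p'}$ be the signed incidence matrix of the edges $e$ of $G[U]$ with $\xi_e\le p'$. Its rows are indexed by all pairs. Each node sends the CountSketch of its own column, with $h=O(k)$. By linearity, the leader obtains the sketch of $X_{p_f}\phi$.

Coordinate $f$ of this vector is $\rho$ if $f$ is kept and $0$ otherwise. By (3), applied at both ends of $f$, every coordinate has absolute value at most $\rho$. The expected squared norm is at most $2p_f\rho/q\le8k\rho^2$, so by a Chernoff bound the squared norm is $O(k\rho^2)$ w.h.p. The sketch therefore determines coordinate $f$ to within $\rho/3$. ∎

To sample walks of a prescribed length, we will stitch several PageRank walks. Their total length is only approximately right. The next lemma shows that this is harmless as long as the parity is right.

**Lemma 3.6.** *For every node $v$ and every $\ell\ge1$, the total variation distance between $P^\ell(v,\cdot)$ and $P^{\ell+2}(v,\cdot)$ is at most $(1+2\ln(2m))/\ell$.*

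*Proof.* Let $X_0,X_1,\dots$ be the walk from $v$, and let $\varrho_i$ be the law of $X_i$. Fix a set $T$ and put $u_i=P^{\ell-i}\mathbf 1_T$. For $1\le i\le\ell$, let $\mu_i$ be the law of $(X_i,X_{i-1})$, let $\mu_i'$ be the law of $(X_i,X_{i+1})$, and put $\varphi_i(a,b)=u_{i-1}(b)-u_i(a)$.

Since $u_i(X_i)$ is a martingale in $[0,1]$, we have $\mathbb E_{\mu_i}\varphi_i=0$ and $\sum_i\mathbb E_{\mu_i}\varphi_i^2\le1$. On the other hand, for every $i$,
$$\mathbb E_{\mu'_i}\varphi_i=P^{\ell+2}(v,T)-P^\ell(v,T).$$

Write $\mu_i'-\mu_i=2\sqrt{\mu_i}\,\omega_i+\omega_i^2$, where $\omega_i=\sqrt{\mu'_i}-\sqrt{\mu_i}$. As $|\varphi_i|\le1$,
$$|\mathbb E_{\mu_i'}\varphi_i|\le\mathbb E_{\mu_i}\varphi_i^2+2\|\omega_i\|_2^2\le\mathbb E_{\mu_i}\varphi_i^2+2\,\mathrm{KL}(\mu_i\|\mu_i').$$

On adjacent pairs, $\mu_i(a,b)=\varrho_{i-1}(b)/d_b$ and $\mu_i'(a,b)=\varrho_i(a)/d_a$. So the divergence equals $\mathcal E_i-\mathcal E_{i-1}$, where $\mathcal E_i=\mathbb E\ln(d_{X_i}/\varrho_i(X_i))\in[0,\ln(2m)]$. Summing over $i$ proves the lemma. ∎

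**Theorem 3.7.** *The following hold in each of the three models.*

*(a) After one phase of cost $\tilde O(n/\delta^2)$, for any fixed set $T$, the coordinator can w.h.p. estimate $K(v,T)$ to within $\delta$ for all $v$.*

*(b) Let $\ell\le n^{O(1)}$. After one phase of cost $n\cdot\mathrm{poly}(\log n/\delta)$, for any fixed node $v$, the coordinator can output a node whose law, over all coins, is within total variation distance $\delta$ of $P^\ell(v,\cdot)$.*

*The set $T$ and the node $v$ may be revealed after the phase.*

*Proof.* (a) Let $\tilde K=\epsilon\tilde M^{-1}D$. This matrix is stochastic, because $\tilde M\mathbf 1=\epsilon D\mathbf 1$. Apply Theorem 3.3 with $\beta=\epsilon D\mathbf 1_T$, $\theta=1$ and $k=C\log^2n/\gamma^2$. W.h.p., $|\tilde K(v,T)-K(v,T)|\le2\gamma$ for all $v$. Take $\gamma=\delta/2$ and use Lemma 3.5.

(b) For inverse-polynomial $\gamma$, the bound above implies $|\mathbb E\tilde K(v,T)-K(v,T)|\le3\gamma$ for *every* set $T$. So a node drawn from $\tilde K(v,\cdot)$ has law within total variation distance $3\gamma$ of $K(v,\cdot)$.

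Let $j=\lceil C''\log^2n/\delta^2\rceil$ for a large constant $C''$. If $\ell<j$, collect $\ell$ independent random neighbors of each node and simulate the walk exactly. Otherwise put $\epsilon=j/(\ell+j)$, and concatenate $j$ PageRank walks in the bipartite double cover of $G$.

The total length $\ell'$ has mean $\ell$ and variance at most $2\ell^2/j$. The endpoint in the cover reveals the parity of $\ell'$. Since $|\mathbb E(-1)^{\ell'}|=(\epsilon/(1+q))^j\le1/3$, this parity agrees with that of $\ell$ with probability at least $1/3$.

When the parities agree, Lemma 3.6 bounds the distance between $P^{\ell'}(v,\cdot)$ and $P^\ell(v,\cdot)$ by $O(\log n)|\ell'-\ell|/\ell$. (For $\ell'<\ell/2$ this bound is trivial.) Its expectation given the right parity is $O(\log n/\sqrt j)\le\delta/3$.

Make $t=O(\log(1/\delta))$ independent attempts, and output the first endpoint with the right parity. All attempts fail with probability at most $\delta/3$. Finally, replace each of the $jt$ PageRank walks by a draw from its own independent $\tilde K$, with $\gamma=\delta/(9jt)$. This adds at most $\delta/3$ to the error. All the samples are collected in the same phase. ∎

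## 4 A Multi-Phase PageRank Algorithm

### 4.1 Description of the Algorithm

One sample determines the large coordinates of $x$ to small relative error. We freeze them and treat them as boundary values. The remaining system again has a nonnegative right-hand side, and its solution has a smaller maximum. The next sample therefore resolves smaller coordinates.

The coordinates of $x$ can be as small as about $1/n$, but we can stop when the threshold reaches $\epsilon$. By (1), node $v$ needs only the *sum* of $x$ over its neighbors, and Theorem 3.3 controls this sum directly.

Let $C$ be the constant of Theorem 3.3 for a large enough $c$, and set
$$B=\epsilon^{-1/(p-1)},\qquad\theta_j=B^{-j},\qquad\gamma=\frac{\delta}{20p},\qquad k=\frac{8CB\log^2n}{\gamma^2}.$$

> **Algorithm 2: Sparsified-PageRank**
>
> **Input:** $n$, $\epsilon$, $\delta$ and the number of phases $p\ge2$.
>
> 1. Set $U=V$.
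> 2. In phase $j=1,\dots,p-1$:
>    - Collect a fresh $k$-sample $\tilde M$ of $M_U$, and the values $\beta_a=\epsilon+q\sum_{u\sim a,\,u\notin U}\hat x_u$ for $a\in U$.
>    - Compute $\tilde z=\tilde M^{-1}\beta$.
>    - If $j<p-1$, then for each $a\in U$ with $\tilde z_a\ge\theta_j$, set $\hat x_a=\tilde z_a$ and remove $a$ from $U$.
>    - If $j=p-1$, set $\hat x_a=\tilde z_a$ for all $a\in U$.
>    - Announce the new values $\hat x_a$.
> 3. In phase $p$, compute $\hat y_v=\epsilon+q\sum_{u\sim v}\hat x_u$ for every $v$, and output $\hat y/n$.

All values lie between $n^{-O(1)}$ and $n^{O(1)}$. We store them with $O(\log n)$ bits, and the slack in the inequalities below absorbs the rounding. Each system can be solved to this precision by Jacobi iteration within the stated space.

### 4.2 Analysis

**Lemma 4.1.** *W.h.p., the following hold at the start of each phase $j\le p-1$.*

*(i) Every frozen value $\hat x_u$ is within a factor $e^{3\gamma(j-1)}$ of $x_u$.*

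*(ii) Every $a\in U$ has $x_a\le4\theta_{j-1}$.*

*(iii) The vector $z=M_U^{-1}\beta$ is coordinatewise within a factor $e^{3\gamma(j-1)}$ of $x_U$, and $\|z\|_\infty\le8\theta_{j-1}$.*

*Proof.* By (1), $x_U=M_U^{-1}\beta^*$, where $\beta^*$ is defined like $\beta$ but with the true values $x_u$. Since $M_U^{-1}\ge0$ and $e^{3\gamma p}\le2$, statements (i) and (ii) imply (iii).

For $j=1$, statements (i) and (ii) hold because nothing is frozen and $x\le\mathbf 1$. Suppose they hold in phase $j<p-1$. Conditioned on the earlier phases, $U$ and $\beta$ are fixed. Theorem 3.3 with $\alpha=e_a$ gives
$$|\tilde z_a-z_a|\le\gamma(z_a+\theta_j)\quad\text{for all }a\in U .$$

If $\tilde z_a\ge\theta_j$, then $\tilde z_a$ is within a factor $(1+\gamma)/(1-\gamma)\le e^{3\gamma}$ of $z_a$. This gives (i) for the next phase. Otherwise $z_a\le2\theta_j$, so $x_a\le4\theta_j$, which gives (ii). ∎

The next lemma bounds the parameter $\nu$ for a neighborhood. It is where we use that $G$ is simple and unweighted.

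**Lemma 4.2.** *Let $\alpha$ be the indicator vector of the neighbors of $v$ in $U$. Then for all $a\in U$,*
$$(M_U^{-1}\alpha)_a\le\frac{y_v}\epsilon\,(M_U^{-1})_{aa}.$$

*Proof.* Let $g=M_U^{-1}\alpha$. From $M_Ux_U\ge\epsilon\mathbf 1$ we get $M_U^{-1}\mathbf 1\le x_U/\epsilon$. Hence $\sum_bg_b=\alpha^TM_U^{-1}\mathbf 1\le\alpha^Tx_U/\epsilon$. Therefore
$$d_ag_a=\alpha_a+q\sum_{b\sim a,\,b\in U}g_b\le1+\frac q\epsilon\sum_{u\sim v}x_u=\frac{y_v}\epsilon .$$
Finally, $(M_U^{-1})_{aa}\ge1/(M_U)_{aa}=1/d_a$. ∎

**Theorem 4.3.** *Let $G$ be simple, unweighted and undirected, let $n^{-O(1)}\le\epsilon\le1/2$, and let $2\le p\le\log n$. In each of the three models, Algorithm 2 computes a $\delta$-approximation of the PageRanks w.h.p., using $p$ phases of cost $\tilde O(n\epsilon^{-1/(p-1)}/\delta^2)$.*

*Proof.* The cost follows from Lemma 3.5. For correctness, fix $v$, consider phase $p-1$, and let $\alpha$ be as in Lemma 4.2. Apply Theorem 3.3 with $\nu=y_v/\epsilon$ and $\theta=8\theta_{p-2}$. Since $\theta_{p-1}=\epsilon$,
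$$|\alpha^T\tilde z-\alpha^Tz|\le\gamma\,\alpha^Tz+\gamma\,\frac{y_v}\epsilon\,\theta_{p-1}=\gamma\,\alpha^Tz+\gamma y_v .$$

Let $y_v'$ be the value that $\hat y_v$ would take with $z$ in place of $\tilde z$. By Lemma 4.1, $y'_v$ is within a factor $e^{3\gamma p}$ of $y_v$. Thus
$$|\hat y_v-y_v|\le\gamma y'_v+\gamma y_v+|y_v'-y_v|\le(3+6p)\gamma\,y_v\le\delta y_v .$$
A union bound over $v$ completes the proof. ∎

Taking $p=2+\lceil\log(1/\epsilon)/\log\log n\rceil$ gives cost $\tilde O(n/\delta^2)$. For constant $\delta$, this is polylogarithmic bandwidth in the network model.

## 5 A Matching Lower Bound

We embed pointer chasing [18] in a layered graph, as in the streaming lower bounds of [6, 19]. Here a large clique keeps most PageRanks near $\epsilon/n$, while a signal from one source decays by a factor of about $B$ per layer.

Assume $\epsilon\ge n^{-1/2}$, $2\le p\le\log n$ and $B=\epsilon^{-1/(p-1)}\ge B_0$, for a large absolute constant $B_0$. Put $N=\lfloor n/(p+3)\rfloor$ and $\Delta=\lfloor B/B_0\rfloor$. Then $\Delta\le\epsilon N$. Indeed, $\Delta\le\epsilon n/B_0$ when $p=2$, and $\Delta\le n^{1/4}$ when $p\ge3$.

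The graph has layers $V_0,\dots,V_p$ of $N$ nodes each, $N$ leaves, and a clique $Q$ on the remaining nodes. Each layer is joined to $N$ nodes of $Q$ by a fixed $\Delta$-regular bipartite graph. The edges are held by $p+1$ players.

- Player $0$ holds the fixed edges and a uniform node $s_0\in V_0$, which is joined to all the leaves.
- Player $j\ge1$ holds $\Delta$ independent uniform maps $f_{j,i}:V_{j-1}\to V_j$, and the edges $\{u,f_{j,i}(u)\}$ with duplicates merged.

Choose independent uniform indices $i_1,\dots,i_p\in\{1,\dots,\Delta\}$, unknown to the players, and put $s_j=f_{j,i_j}(s_{j-1})$. Let $Y=\epsilon(B_0/8)^{p-1}/160$.

**Lemma 5.1.** *With probability at least $9/10$, $y_{s_p}\ge Y$. On every input, at most $N/5$ nodes $v\in V_p$ have $y_v\ge Y/3$.*

*Proof.* By (1), each leaf has value $\epsilon+qx_{s_0}$. So $(N+2\Delta)x_{s_0}\ge qN(\epsilon+qx_{s_0})$, which gives
$$x_{s_0}\ge\frac{q\epsilon N}{2\Delta+2\epsilon N}\ge\frac18 .$$
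Applying (1) along the path gives $y_{s_p}\ge2^{-p}x_{s_0}/\prod_{j=1}^{p-1}d_{s_j}$.

For $1\le j<p$ we have $d_{s_j}\le2\Delta+1+I_j$, where $I_j$ counts the other pairs $(i,u)$ with $f_{j,i}(u)=s_j$. Given the path and the indices, the $I_j$ are independent with mean at most $\Delta$. By Markov's inequality, the product of the degrees is at most $10(4\Delta)^{p-1}$ with probability at least $9/10$. In that case $y_{s_p}\ge Y$.

For the second claim, sum the equations $(Mx)_v=\epsilon$ over $v\notin Q$. This gives
$$q\sum_{v\notin Q,\ a\in Q,\ v\sim a}(x_v-x_a)\le\epsilon n .$$
Each clique node has at most $(p+1)\Delta$ neighbors outside $Q$. Also $\sum_{a\in Q}x_a\le n/(N-1)$, because $\sum_vy_v=n$. Using $\Delta\le\epsilon N$, we obtain
$$\Delta\sum_{v\in V_p}x_v\le2(p+2)\epsilon n .$$

The degrees in $V_p$ sum to at most $2\Delta N$, so at most $N/10$ of them exceed $20\Delta$. Any other node of $V_p$ with $y_v\ge Y/3$ has $x_v\ge Y/(60\Delta)$. There are at most $120(p+2)\epsilon n/Y$ such nodes, which is at most $N/10$ when $B_0$ is large. ∎

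Consider deterministic protocols with $p$ rounds. In each round, the players write $S$ bits each on a blackboard, in the order $p,p-1,\dots,0$.

**Lemma 5.2.** *A set of at most $N/5$ nodes that is determined by the transcript contains $s_p$ with probability at most $1/5+p\eta$, where $\eta=\sqrt{p(p+1)S/(N\Delta)}$.*

*Proof.* Let $\Pi_j$ be the transcript up to and including player $j$'s message in round $j$. Let $\Pi_{p+1}$ be the whole transcript. Let $b_j(i,u)$ be the total variation distance from uniform of the law of $f_{j,i}(u)$ given $\Pi_j$.

The $N\Delta$ values $f_{j,i}(u)$ are independent, so their mutual informations with $\Pi_j$ sum to at most $p(p+1)S$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E\,b_j(i,u)$ over $(i,u)$ is at most $\eta$.

Let $h_j=(s_0,i_1,\dots,s_{j-1},i_j)$, with $h_0$ empty. Let $\mathrm{err}_j$ be the expected distance from uniform of the law of $s_j$ given $(\Pi_{j+1},h_j)$. Player $0$ has not spoken in $\Pi_1$, so $\mathrm{err}_0=0$.

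Now let $j\ge1$. Given any prefix of the transcript, the players' inputs remain independent. The tuple $h_j$ depends only on the indices and on the inputs of players $0,\dots,j-1$. Moreover, player $j$ is silent between $\Pi_j$ and $\Pi_{j+1}$. So the law of player $j$'s input given $(\Pi_{j+1},h_j)$ equals its law given $\Pi_j$, and therefore
$$\mathrm{err}_j=\mathbb E\,b_j(i_j,s_{j-1}).$$

The function $b_j$ is determined by $\Pi_j$ and takes values in $[0,1]$. The index $i_j$ is uniform and independent of $(\Pi_j,s_{j-1})$. Given $\Pi_j$, the law of $s_{j-1}$ is on average within $\mathrm{err}_{j-1}$ of uniform. Hence $\mathrm{err}_j\le\eta+\mathrm{err}_{j-1}$. It follows that $\mathrm{err}_p\le p\eta$, which proves the lemma. ∎

**Theorem 5.3.** *Let $\epsilon\ge n^{-1/2}$, $2\le p\le\log n$ and $\epsilon^{-1/(p-1)}\ge B_0$. Suppose a $p$-phase algorithm, on a stream or on at least $p+1$ machines, outputs a $\frac12$-approximation of the PageRanks of every simple connected undirected graph with probability at least $2/3$. Then its cost is $\Omega(n\epsilon^{-1/(p-1)}/p^5)$.*

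*Proof.* An algorithm of cost $S$ gives a blackboard protocol in which the players write their messages to the coordinator, or the memory state of the streaming algorithm. From the output, form the set $\{v\in V_p:n\hat\pi_v\ge Y/2\}$. Replace it by the empty set if it has more than $N/5$ nodes.

By Lemma 5.1, this set contains $s_p$ with probability at least $2/3-1/10>1/2$. Fix the algorithm's coins so that this remains true. Lemma 5.2 then gives $p\eta\ge3/10$, so $S=\Omega(N\Delta/p^4)=\Omega(nB/p^5)$. ∎

## 6 Conclusion

For a fixed nonnegative right-hand side, effective-resistance sampling gives the same kind of per-node guarantee as Monte Carlo simulation, at a cost that is independent of the walk length over the polynomial range. For PageRank on simple undirected graphs with $\epsilon\ge n^{-1/2}$, this determines the number of phases needed at cost $\tilde O(n)$ on streams and machines: it is $\Theta(1+\log(1/\epsilon)/\log\log n)$. Our lower bound does not cover the network model, where both endpoints know each edge. We also leave open whether the factor $\log^2n$ in Theorem 3.3 can be reduced to $\log n$, and whether a similar theorem holds for Eulerian directed graphs.

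## References

1. A. Das Sarma, A. R. Molla, G. Pandurangan, E. Upfal. Fast distributed PageRank computation. *Theoret. Comput. Sci.* 561, 2015.
2. S. Luo. Distributed PageRank computation: an improved theoretical study. AAAI 2019.
3. J. Łącki, S. Mitrović, K. Onak, P. Sankowski. Walking randomly, massively, and efficiently. STOC 2020.
4. A. Das Sarma, S. Gollapudi, R. Panigrahy. Estimating PageRank on graph streams. *J. ACM* 58, 2011.
5. C. Jin. Simulating random walks on graphs in the streaming model. ITCS 2019.
6. L. Chen, G. Kol, D. Paramonov, R. Saxena, Z. Song, H. Yu. Near-optimal two-pass streaming algorithm for sampling random walks over directed graphs. ICALP 2021.
7. D. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.* 40, 2011.
8. P. Drineas, M. Mahoney. Effective resistances, statistical leverage, and applications to linear equation solving. arXiv:1005.3097.
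9. R. Kyng, J. Pachocki, R. Peng, S. Sachdeva. A framework for analyzing resparsification algorithms. SODA 2017.
10. H. Li, A. Schild. Spectral subspace sparsification. FOCS 2018.
11. I. Benjamini, H. Duminil-Copin, G. Kozma, A. Yadin. Disorder, entropy and harmonic functions. *Ann. Probab.* 43, 2015.
12. A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA 2018.
13. A. Farfan, M. Ghadiri, J. Yang. Entrywise approximate solutions for SDDM systems in almost-linear time. arXiv:2511.16570.
14. S. van de Geer. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Ann. Statist.* 23, 1995.
15. M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. *SIAM J. Comput.* 46, 2017.
16. M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. *Theoret. Comput. Sci.* 312, 2004.
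17. M. Cohen, C. Musco, J. Pachocki. Online row sampling. APPROX 2016.
18. N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.
19. V. Guruswami, K. Onak. Superlinear lower bounds for multipass graph processing. *Algorithmica* 76, 2016.
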